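# The Density Threshold for Self-Stabilizing Medium Access under Jamming in Unit Disk Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how dense a multi-hop wireless network must be before a medium access protocol can both resist jamming and recover quickly from an arbitrary state. The network is a unit disk graph on $n$ nodes, jamming looks like a collision, and there is no incorruptible global clock. An adversary may jam each node in a $(1-\epsilon)$-fraction of every window of at least $T$ rounds, where $T$ is unknown. For constant $\epsilon$ with $1/\epsilon$ an integer, the threshold is minimum degree $4/\epsilon-4$. Above it, a slight variant of the Jade protocol, given a polynomial bound on $n$, has constant competitive throughput and recovers in $O(\log n)$ rounds. At or below it, every protocol that guarantees constant competitive throughput for all $T$ needs $2^{\Omega(n)}$ rounds to recover, even in the absence of jamming. For other $\epsilon$, at most three values of the degree remain undecided. We also show that the density $2/\epsilon$ originally stated for Jade does not suffice within the stated running time.

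## 1 Introduction

A wireless node that senses a busy channel for a long time has to choose between two explanations. Its neighbors may be colliding, in which case it should back off. Or it may be jammed, in which case it should keep sending, since its neighbors may hear it perfectly well. A medium access control (MAC) protocol that recovers from overload has to act on the first explanation. In a multi-hop network a jammer can exploit this. It lets a node listen only after all of that node's neighbors have been jammed long enough to fall silent.

Richa, Scheideler, Schmid and Zhang [12] met this attack in the analysis of their protocol Jade. For a jammer that leaves each node an $\epsilon$-fraction of the rounds, they state a constant throughput guarantee when every node has $2/\epsilon$ nodes in range. They also show that Jade degrades when some nodes have only $o(1/\epsilon)$. These are statements about one protocol. We ask about the conflict behind them: *At what density does resistance to jamming become compatible with fast recovery?*

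There is a critical degree, and the best possible recovery time jumps there from exponential to logarithmic.

### 1.1 Model

We use the model of [12]. The network is a *unit disk graph* (UDG) $G=(V,E)$ on $n\ge2$ distinct points of the plane, in which points at distance at most 1 are adjacent. Let $N(v)$ be the set of neighbors of $v$ and $D(v)=N(v)\cup\{v\}$. In each synchronous round a node either transmits or listens, and a transmitting node gets no feedback. A non-jammed listener senses an *idle* channel if no neighbor transmits, and it *receives* a message if exactly one does. Every other listener senses a *busy* channel.

The adversary knows the protocol and the history. It chooses the non-jammed nodes of a round before the coins of that round are tossed. It is *$(T,1-\epsilon)$-bounded* if each node is non-jammed in at least $\epsilon w$ of any $w\ge T$ consecutive rounds, where $0<\epsilon<1$. It is *$k$-uniform* if $V$ splits into at most $k$ classes whose members are always jammed together. The value $k=\infty$ imposes no restriction. It is *oblivious* if its schedule is fixed in advance.

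A round is *open* for $v$ if $v$ and at least one of its neighbors are non-jammed. For an interval $I$, let $f_v(I)$, $o_v(I)$ and $s_v(I)$ count the non-jammed rounds, the open rounds and the receptions of $v$. Their sums over all nodes are $f(I)$, $o(I)$ and $s(I)$.

A protocol is *$c$-competitive* in $I$ if $s(I)\ge c f(I)$ with high probability (w.h.p.), meaning with probability at least $1-n^{-b}$ for any prescribed constant $b\ge1$. For negative results we use the *long-run ratio*
$$\limsup_{t\to\infty}\ \mathbb E[s([1,t])]\,/\,f([1,t])$$
against an oblivious adversary. A protocol that is $c$-competitive in all long intervals has long-run ratio at least $c/2$.

A protocol gives each node a randomized automaton with private coins. Memory and messages may be unbounded, and the automaton may depend on $n$, $\epsilon$ and the node's identifier. It does not depend on the topology. Any round counter is part of the node's state.

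The *recovery time* of a protocol is the least $R$ with the following property. If the $n$ nodes form a clique, nobody is jammed, and the nodes start in arbitrary states, then with probability at least $1/2$ some message is received within $R$ rounds. This is a very weak form of self-stabilization. Our positive results give the full throughput guarantee from arbitrary states.

### 1.2 Related Work

Awerbuch, Richa and Scheideler [1] gave a constant competitive protocol for single-hop networks under adaptive jamming. Jade [12, 13] extends it to UDGs. Its analysis uses open rounds, a step size $\gamma=O(1/(\log T+\log\log n))$, and
$$\Omega\big((T\log n)/\epsilon+(\log n)^4/(\gamma\epsilon)^2\big) \tag{1}$$
rounds. The protocol Sade [11] carries this approach, including the density $2/\epsilon$, to the SINR model. Self-stabilizing leader election [14] and backbone construction [15] have also been studied under jamming; see [2] for a survey. In single-hop networks, constant step sizes were used by Klonowski and Pająk [9] and by Chang, Jin and Pettie [5]. We know of no earlier work that shows a density condition to be necessary for a whole class of protocols.

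Bender et al. [3] and Chen, Jiang and Zheng [6] prove lower bounds for contention resolution from the fact that many persistent senders simulate a jammer for each other. We borrow this idea in Lemma 8. Our contention bound uses an exponential potential in the manner of Hajek [8].

On the geometric side, we use the known planarity of triangle-free UDGs (see [4]). Esperet, Julliot and de Mesmay [7] conjecture that the average degree of a UDG is at most four times its clique number. Our Lemma 5 implies that the minimum degree is at most $4(\chi_f-1)$, where $\chi_f$ is the fractional chromatic number. This does not settle their conjecture. The packing constant in Section 3.4 is familiar from the coloring of random geometric graphs [10].

### 1.3 Our Contributions

Let Jade⁺ be Jade with a lower limit on the sending probabilities. It needs a bound $\hat n$ with $n\le\hat n\le n^{O(1)}$, and no information about $T$.

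**Theorem 1.** *Fix $\epsilon$, $k$ and an integer $\delta>4(\min\{k,1/\epsilon\}-1)$. There are a constant $c>0$ and a constant step size for which the following holds. On every UDG of minimum degree at least $\delta$, against every $k$-uniform $(T,1-\epsilon)$-bounded adversary, and from every starting state, Jade⁺ is $c$-competitive in each interval of length at least $\max\{T,O(\log n)\}$. Its recovery time is $O(\log n)$. If $\delta\ge(4+\xi)/\epsilon$ with $\xi>0$, then $c$ depends only on $\xi$.*

This shortens the running time (1), and the step size no longer depends on $n$ or $T$. The degree condition cannot be relaxed for any protocol that recovers in subexponential time.

**Theorem 2.** *Fix $\epsilon$, $k$, $c>0$ and an integer $1\le\delta\le4(\min\{k,\lfloor1/\epsilon\rfloor\}-1)$. For all large $n$ there is a connected $n$-node UDG of minimum degree at least $\delta$ with the following property. For every large $T$ there is an oblivious $k$-uniform $(T,1-\epsilon)$-bounded adversary against which a long-run ratio of at least $c$ requires recovery time*
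$$R\ \ge\ \min\{\Omega(T),\,2^{\Omega(n)}\}.$$
*In particular, a protocol that achieves ratio $c$ for all $T$ has $R\ge2^{\Omega(n)}$.*

The two degree conditions are complementary whenever $\min\{k,1/\epsilon\}$ is an integer. Otherwise they leave at most three values of $\delta$ open. Theorem 2 does not restrict protocols that only have to work from a clean start or that can read an incorruptible common clock.

The same methods describe every individual network. For $A\subseteq V$, let $\mathrm{op}(A)$ be the set of nodes of $A$ that have a neighbor in $A$. Define
$$\phi(G,\epsilon)=\min\ \frac{\mathbb E|\mathrm{op}(A)|}{\mathbb E|A|},$$
where the minimum is over random sets $A$ with $\mathbb P[v\in A]\ge\epsilon$ for all $v$. Thus $\phi(G,\epsilon)=0$ exactly when $\chi_f(G)\le1/\epsilon$.

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that the following holds for every UDG $G$.*

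*(a) With a step size that depends only on $\hat n$, Jade⁺ has recovery time $O(\log^3n)$ and is $\big(\kappa\,\phi(G,\epsilon)-O(1/(\epsilon\log n))\big)$-competitive against every $(T,1-\epsilon)$-bounded adversary in intervals of length at least $\max\{T,\log^4n\}$.*

*(b) If a protocol with recovery time $R$ has long-run ratio at least $c$ on $G$ against all oblivious $(T,1-\epsilon)$-bounded adversaries, for all $T$, then $c\le\phi(G,\epsilon)+10\ln(4R)/(\epsilon n)$.*

So for constant $\epsilon$, among protocols with recovery time $2^{o(n)}$, Jade⁺ is optimal on every UDG up to a constant factor and an additive $o(1)$.

Finally, Theorem 5 gives a counterexample to Theorem 1(b) as stated in [12]: its constant 2 cannot be replaced by any constant below 4. Theorem 6 shows that for uniformly random nodes and small $\epsilon$, the critical degree is about $3.63/\epsilon$.

## 2 Description of Jade⁺

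We first explain where the constant 4 comes from and then state the protocol.

### 2.1 Intuition

Jade steers each sending probability by comparing idle rounds with receptions. It rests on the following observation from [1, 12].

**Lemma 1.** *Suppose that each node $w$ transmits independently with probability $p_w<1$. Then every node $v$ satisfies*
$$\mathbb P[v\text{ receives}]\ \ge\ \mathbb P[v\text{ senses idle}]\cdot\sum_{w\in N(v)}p_w .$$

*Proof.* If $v$ is jammed, both probabilities vanish. Otherwise their ratio is $\sum_{w\in N(v)}p_w/(1-p_w)$. ∎

A node that observes neither event lowers its probability through timeouts. As a result, a constant fraction of the open rounds is used, while the other non-jammed rounds can be lost. The adversary would therefore like to rotate through $1/\epsilon$ independent sets. Any two independent sets of a UDG span a planar bipartite graph, whose average degree is below 4. Such a rotation can thus exist only if the average degree is at most $4(1/\epsilon-1)$. We will see that irregular schedules do no better, and that slightly shifted triangular lattices attain the bound.

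### 2.2 Protocol Description

The parameter of the protocol is a power of two $M\ge2$. Set
$$\gamma=\frac1{4\log_2M}\le\frac14,\qquad \hat p=\frac1{24},\qquad p_{\min}=\frac{\hat p}{\hat nM^2}.$$
Node $v$ stores a probability $p_v\in[p_{\min},\hat p]$, a threshold $T_v$ and a counter $c_v$ in $\{1,\dots,M\}$, and an age $a_v\in\{0,\dots,M\}$. The initial values are arbitrary. To *lower* $p_v$ means to replace it by $\max\{p_v/(1+\gamma),p_{\min}\}$.

> In each round, node $v$ does the following.
>
> 1. It transmits with probability $p_v$ and listens otherwise.
> 2. On an idle channel, it replaces $p_v$ by $\min\{(1+\gamma)p_v,\hat p\}$. On a reception, it lowers $p_v$ and replaces $T_v$ by $\max\{T_v-1,1\}$.
> 3. In these two cases it sets $a_v:=0$. Otherwise it sets $a_v:=\min\{a_v+1,M\}$.
> 4. It increments $c_v$. If now $c_v>T_v$, it resets $c_v:=1$. If in addition $a_v\ge T_v$, a *timeout* occurs: $v$ lowers $p_v$ and replaces $T_v$ by $\min\{T_v+1,M\}$.

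With $p_{\min}=0$ and initial values $p_v=\hat p$, $T_v=c_v=1$, $a_v=0$, this is the original Jade. We call idle rounds, receptions and timeouts *events*. A node has at most one event per round, and $p_v$ changes only at events.

## 3 Analysis

Sections 3.1 and 3.2 prove the positive results, and Section 3.3 proves the negative ones. We do not rely on the analysis in [12]. One reason is that its contention bound uses $(\sum_i x_i/a_i)(\sum_i x_ia_i)\le1$ for probability vectors $x$, whereas Cauchy–Schwarz gives the reverse inequality. We have not tried to optimize constants other than the threshold.

### 3.1 Proof of Theorems 1 and 3(a)

We first compare receptions with open rounds. This step needs no bound on the adversary.

**Theorem 4.** *There are absolute constants $\kappa,C>0$ such that for every UDG, every adversary, every interval $I$, every state at the beginning of $I$ and every $b\ge1$, Jade⁺ satisfies*
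$$s(I)\ge\kappa\,o(I)-CnB,\qquad\text{where } B=\frac{|I|}M+bM\log M\log\hat n,$$
*with probability at least $1-\hat n^{-b}$.*

The proof uses two lemmas. The first is a variant of the timeout count in [1].

**Lemma 2.** *Every node $v$ has an event in any $2M$ consecutive rounds. It has at most $s_v(I)+M+|I|/M$ timeouts in $I$.*

*Proof.* After $M$ rounds without an event we have $a_v=M\ge T_v$. Within $M$ further rounds the counter is reset, which causes a timeout unless another event came first.

A timeout with $T_v<M$ raises $T_v$, and only receptions reduce $T_v$. So there are at most $s_v(I)+M-1$ such timeouts. A timeout with $T_v=M$ comes at least $M$ rounds after any earlier timeout, so there are at most $|I|/M+1$ of these. ∎

Call a clique $S$ *overloaded* in a round if $\sum_{v\in S}p_v>60$ at the beginning of that round. The second lemma is proved in Section 3.2.

**Lemma 3.** *With probability at least $1-\hat n^{-b-2}$, a given clique is overloaded in only $O(B)$ rounds of $I$.*

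*Proof of Theorem 4.* Tile the plane with half-open squares of side $1/2$. The nodes in each square form a clique. A disk of radius 1 meets at most 25 squares, and a disk of radius 2 meets at most 81.

Call a round *good* for $u$ if it is open for $u$ and no square meeting the disk of radius 2 around $u$ is overloaded. This is decided before the coins of the round are tossed. Call a round *productive* for $u$ if $p_u$ grows by the full factor $1+\gamma$ or some node receives a message from $u$.

In a good round, every $w\in D(u)$ has $\sum_{x\in D(w)}p_x\le1500$. Since $1-p\ge e^{-2p}$ for $p\le\hat p$, any given subset of $D(w)$ is silent with probability at least $\kappa_1=e^{-3000}$. There are two cases.

*Case 1: $p_u\le\hat p/(1+\gamma)$.* With probability at least $\kappa_1$, all of $D(u)$ is silent, and $p_u$ grows by the full factor.

*Case 2: $p_u>\hat p/(1+\gamma)$.* Let $w$ be a non-jammed neighbor of $u$. With probability at least $\kappa_1/48$, node $u$ is the only transmitter in $D(w)$, and $w$ receives its message.

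So a good round is productive with conditional probability at least $\kappa_2=\kappa_1/48$. Let $g_u$ and $y_u$ count the good and the productive rounds in $I$. As $1-\kappa_2(1-1/e)\le e^{-\kappa_2/2}$, conditioning round by round gives $\mathbb E[\exp(\kappa_2g_u/2-y_u)]\le1$. By Markov's inequality,
$$y_u\ge\kappa_2g_u/2-(b+2)\ln\hat n$$
except with probability $\hat n^{-b-2}$.

Apply this to all nodes, and apply Lemma 3 to all nonempty squares. With probability at least $1-\hat n^{-b}$ we get $g_u\ge o_u(I)-O(B)$ for every $u$, and
$$\sum_uy_u\ge\frac{\kappa_2}2\,o(I)-O(nB).$$

It remains to bound $\sum_u y_u$ from above. The full increases of $p_u$ outnumber the receptions and timeouts of $u$ by at most $\log_{1+\gamma}(\hat p/p_{\min})=O(B)$. By Lemma 2, there are thus at most $2s_u(I)+O(B)$ full increases. The productive rounds of the second kind number at most $s(I)$ over all nodes. Hence $\sum_uy_u\le3s(I)+O(nB)$, and the theorem holds with $\kappa=\kappa_2/6$. ∎

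The limit $p_{\min}$ was needed only to bound the excess of full increases. There is no excess if $p_u$ starts at $\hat p$. So Theorem 4, and with it the throughput bound of Theorem 1, also holds for the original Jade in intervals that begin with round 1.

Next we count open rounds, using two standard facts.

**Lemma 4.** *In a UDG, a node has at most 5 neighbors in any independent set. Disjoint independent sets $X$ and $Y$ are joined by at most $2(|X|+|Y|)$ edges.*

*Proof.* Among six neighbors of a node, two span an angle of at most $60^\circ$ and are therefore adjacent.

Draw the edges between $X$ and $Y$ as segments. If edges $xy$ and $x'y'$ with four distinct endpoints met, the triangle inequality would give $|xx'|+|yy'|\le|xy|+|x'y'|\le2$. This contradicts independence. If two edges with a common endpoint overlapped, their other endpoints would be adjacent. So the graph is planar and bipartite, and Euler's formula gives the bound. ∎

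**Lemma 5.** *Let $G$ be a UDG of minimum degree at least $\delta$, and suppose that $\eta=\epsilon\delta-4(1-\epsilon)$ is positive. Then $\phi(G,\epsilon)\ge\eta/(\eta+5)$.*

*Proof.* Let $A$ be a random set with $\mathbb P[v\in A]\ge\epsilon$ for all $v$. The set $X=A\setminus\mathrm{op}(A)$ is independent. Put $x_v=\mathbb P[v\in X]$ and $z_v=\mathbb P[v\in\mathrm{op}(A)]$, so that $x_v+z_v\ge\epsilon$.

Let $X'$ be an independent copy of $X$. If $v\in X$ and $u\in X'$ are adjacent, then $v\notin X'$ and $u\notin X$. Applying Lemma 4 to $X\setminus X'$ and $X'\setminus X$ and taking expectations gives
$$\sum_v\sum_{u\in N(v)}x_vx_u\le4\sum_vx_v(1-x_v).$$
A node $u$ has at most 5 neighbors in $X$, and none if $u\in X$. Hence $\sum_{v\in N(u)}x_v\le5(1-x_u)$. Using both bounds, and then $1-x_v\le1-\epsilon+z_v$, we obtain
$$\begin{aligned}
\epsilon\delta\sum_vx_v&\le\sum_vx_v\sum_{u\in N(v)}(x_u+z_u)\\
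&\le4\sum_vx_v(1-x_v)+5\sum_vz_v(1-x_v)\\
&\le4(1-\epsilon)\sum_vx_v+\sum_vz_v(5-x_v).
\end{aligned}$$
Thus $\eta\sum_vx_v\le5\sum_vz_v$, which is the claim. ∎

*Proof of Theorem 1.* Let $|I|\ge T$. We show that in every execution $o(I)\ge\varphi f(I)$ for a constant $\varphi>0$.

*Case 1: $\delta>4(1/\epsilon-1)$.* The non-jammed set of a uniformly random round of $I$ contains each node with probability at least $\epsilon$. Therefore
$$o(I)\ge\phi(G,\epsilon)f(I), \tag{2}$$
and Lemma 5 gives $\varphi=\eta/(\eta+5)$. If $\delta\ge(4+\xi)/\epsilon$, we may take $\varphi=\xi/(\xi+5)$.

*Case 2: $\delta>4(k-1)$.* Let $X_i$ be the set of nodes in the adversary's $i$th class that have no neighbor in that class. Put $X=\bigcup_iX_i$ and $Y=V\setminus X$. By Lemma 4, the set $X$ spans at most $2(k-1)|X|$ edges, and each node of $Y$ has at most $5(k-1)$ neighbors in $X$. Summing degrees over $X$ gives
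$$(\delta-4(k-1))\,|X|\le5(k-1)|Y|.$$
Every non-jammed round of a node in $Y$ is open. Hence $o(I)\ge\epsilon|Y||I|$ and $f(I)-o(I)\le|X||I|$. We may take $\varphi=\eta'/(\eta'+5(k-1))$ with $\eta'=\epsilon(\delta-4(k-1))$.

Now let $M$ be the least admissible value that is at least $4C/(\kappa\varphi\epsilon)$. If $|I|\ge bM^2\log M\log\hat n$, then $B\le2|I|/M$. Since $f(I)\ge\epsilon n|I|$, Theorem 4 gives $s(I)\ge(\kappa\varphi/2)f(I)$ w.h.p.

In a non-jammed clique $o(I)=n|I|$. So for every $M\ge2C/\kappa$, Theorem 4 with $b=1$ bounds the recovery time by $O(M\log M\log\hat n)$. ∎

*Proof of Theorem 3(a).* Take $M=\Theta(\log\hat n)$ with $M\ge2C/\kappa$. The recovery time follows from the bound just shown. For $|I|\ge\log^4n$ we have $B=O(|I|/\log n)$. Now combine Theorem 4 with (2) and $f(I)\ge\epsilon n|I|$. ∎

### 3.2 Proof of Lemma 3

Fix a nonempty clique $S$. Consider one round, and condition on the history and on the adversary's choice for this round. Let $P=\sum_{v\in S}p_v$ at the beginning of the round. Primes denote values at its end.

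Let $X^+$ be the fraction of $P$ held by nodes that sense an idle channel. Let $X^-$ be the fraction held by nodes that receive or time out. The *activity* of the round is $X=X^++X^-\le1$. Call the round *high* if $P\ge30$, and define
$$\Phi=(P/30)^{1/\gamma},\qquad W=1+\Phi .$$
Since $|P'-P|\le\gamma XP$ and $\gamma\le1/4$, we always have
$$W'\le eW\qquad\text{and}\qquad|\ln P'-\ln P|\le X/3. \tag{3}$$

The next lemma shows that activity in high rounds uses up potential.

**Lemma 6.** *In every round $\mathbb E[W']\le e^{1/M^2}W$. In a high round, even $\mathbb E[W'e^{X/25}]\le e^{1/M^2}W$.*

*Proof.* If $P<10$, then $\Phi'\le2^{-1/\gamma}=M^{-4}$, and the claim follows from $W\ge1$. So let $P\ge10$.

Lowering $p_v$ produces a value of at most $p_v/(1+\gamma)+\gamma p_{\min}$. As $1/(1+\gamma)\ge4/5$ and $np_{\min}\le P/M^2$,
$$P'\le P\Big(1+\gamma\big(X^+-\tfrac45X^-+M^{-2}\big)\Big).$$
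By convexity of the exponential function, with weights $X^+$, $X^-$ and $1-X$,
$$\Phi'\le e^{1/M^2}\,\Phi\,e^{X^+-\frac45X^-}\le e^{1/M^2}\,\Phi\,\big(1+2X^+-\tfrac12X^-\big).$$
Every $v\in S$ has $\sum_{w\in N(v)}p_w\ge P-\hat p\ge9$. Lemma 1 therefore gives $\mathbb E[X^-]\ge9\,\mathbb E[X^+]$, that is, $\mathbb E[X^+]\le\mathbb E[X]/10$. It follows that
$$\mathbb E[\Phi']\le e^{1/M^2}\Phi\,(1-\mathbb E[X]/4),$$
which proves the first claim.

In a high round $\Phi\ge W/2$, so $\mathbb E[W']\le e^{1/M^2}W(1-\mathbb E[X]/8)$. By (3) and convexity,
$$W'(e^{X/25}-1)\le eW(e^{1/25}-1)X\le WX/8 .$$
Taking expectations and adding the two bounds proves the second claim. ∎

The timeouts ensure that an overloaded clique cannot stay inactive.

**Lemma 7.** *If $S$ is overloaded in round $t$, then the high rounds in $[t,t+2M)$ have total activity at least $1/2$.*

*Proof.* Suppose not, and let $P_t>60$ be the value of $P$ in round $t$. By (3) and induction, $P$ stays in $[P_t/2,2P_t]$ throughout the window, and all its rounds are high. By Lemma 2, each $v\in S$ has an event in the window. At its first event, $v$ still has its probability $p_v(t)$ from round $t$, so it contributes at least $p_v(t)/(2P_t)$ to the activity. These contributions sum to $1/2$, a contradiction. ∎

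Let $H$ be the total activity of the high rounds in $I$. At the beginning of $I$ we have $W\le\hat n^{1/\gamma}$, and $W\ge1$ always. Iterating Lemma 6 gives
$$\mathbb E[e^{H/25}]\le\hat n^{1/\gamma}e^{|I|/M^2}.$$
So with probability at least $1-\hat n^{-b-2}$,
$$H\le25\big(|I|/M^2+(1/\gamma+b+2)\ln\hat n\big).$$
Cover the overloaded rounds of $I$ greedily by disjoint windows of length $2M$, each starting at an overloaded round. All but possibly the last lie inside $I$. By Lemma 7 there are at most $2H+1$ windows. Hence $S$ is overloaded in at most $2M(2H+1)=O(B)$ rounds, which proves Lemma 3. ∎

### 3.3 Limitations of Protocols That Recover Quickly

We now show that every protocol with a short recovery time falls silent under long jamming. Fix a protocol with finite recovery time $R$, a UDG and an oblivious adversary. A *block* is an interval in which the set of jammed nodes does not change.

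**Lemma 8.** *In a block of $\tau$ rounds, the expected total number of transmissions by jammed nodes is at most $2\tau\ln(4R)+nR$.*

*Proof.* We may assume $R\le\tau$. Let $J$ be the set of jammed nodes, and let $x_{v,j}$ be the probability that $v$ transmits in the $j$th round of the block. Put
$$\mu=\frac1\tau\Big(\sum_{v\in J}\sum_{j=1}^\tau x_{v,j}-nR\Big).$$
We have to show that $\mu\le2\ln(4R)$.

For each $v\in J$, take an independent copy of the whole execution and an independent uniform offset $h_v\in\{0,\dots,\tau-R\}$. Record the state of $v$ in its copy just before round $h_v+1$ of the block. Run the nodes of $J$ from the recorded states for $R$ rounds, reporting a busy channel to every listener.

In this experiment the nodes are independent, and each behaves as it would have under continued jamming. So $v$ transmits in round $r$ with probability
$$\frac1{\tau-R+1}\sum_{j=r}^{r+\tau-R}x_{v,j}\ \ge\ \frac1\tau\Big(\sum_{j=1}^\tau x_{v,j}-R\Big).$$
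The number $Z_r$ of transmitters in round $r$ is thus a sum of independent indicators with mean at least $\mu$. Therefore
$$\mathbb P[Z_r\le1]\le2\,\mathbb E[2^{-Z_r}]\le2e^{-\mu/2}.$$

Now place all $n$ nodes in a non-jammed clique. Give the nodes of $J$ the recorded states and the same coins, and give the other nodes arbitrary states. As long as $Z_r\ge2$, every listener senses a busy channel, so the nodes of $J$ act exactly as in the experiment. Hence a message is received within $R$ rounds with probability at most $2Re^{-\mu/2}$. By the definition of $R$, this probability is at least $1/2$. ∎

Let $\mathcal A=(A_1,\dots,A_L)$ be a list of node sets. The *cyclic adversary* with block length $\tau$ leaves exactly $A_1$ non-jammed for $\tau$ rounds, then $A_2$, and so on periodically. Write $\phi(\mathcal A)=\sum_i|\mathrm{op}(A_i)|\big/\sum_i|A_i|$.

**Lemma 9.** *Suppose that every node lies in at least $\epsilon L+\zeta$ of the sets, where $\zeta>0$. Then the cyclic adversary is $(T,1-\epsilon)$-bounded for all $T\ge L^2\tau/\zeta$, and the long-run ratio of the protocol against it is at most*
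$$\phi(\mathcal A)+\frac{10\ln(4R)}{\epsilon n}+\frac{5R}{\epsilon\tau}.$$

*Proof.* In a window of $w$ rounds, each node is non-jammed at least
$$\Big(\frac w{L\tau}-1\Big)(\epsilon L+\zeta)\tau\ \ge\ \epsilon w+\frac{\zeta w}L-L\tau$$
times. This is at least $\epsilon w$ for $w\ge L^2\tau/\zeta$.

If a node of $A_i\setminus\mathrm{op}(A_i)$ receives a message during a block of $A_i$, then the sender is jammed. This set of receivers is independent, so by Lemma 4 each transmission reaches at most five of them. By Lemma 8, every block $I$ of length $\tau$ in the schedule satisfies
$$\mathbb E[s(I)]\le o(I)+10\tau\ln(4R)+5nR .$$
Sum over the blocks and use $f([1,t])\ge\epsilon nt$ for large $t$. ∎

*Proof of Theorem 3(b).* Take a distribution that attains $\phi(G,\epsilon)$. Mix in the set $V$ with a small weight, and approximate the result by a rational distribution. This gives a list $\mathcal A$ in which every node lies in more than $\epsilon L$ sets, with $\phi(\mathcal A)$ arbitrarily close to $\phi(G,\epsilon)$. Apply Lemma 9 and let $\tau\to\infty$. ∎

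For Theorem 2 we need networks at the threshold.

**Lemma 10.** *Fix an integer $m\ge2$. For all large $n$ there is a connected $n$-node UDG $G_n$ of minimum degree at least $4(m-1)$ whose nodes split into classes $V_0,\dots,V_{m-1}$ with $\sum_i|\mathrm{op}(V_i)|=O(\sqrt n)$.*

*Proof.* Let $h=1/(2m)$ and $\sigma=h/6$. Take the triangular lattice of spacing $1+\sigma$ with one lattice direction horizontal. At each site $\lambda$, put a node of class $i$ at $\lambda+(ih,0)$ for $i=0,\dots,m-1$. Each class is independent, and the nodes of one site form a clique.

Consider a node of class $i$ and a class $j\ne i$, and let $x=|j-i|h\in[h,1/2]$. Three of the six unit lattice directions have a horizontal component of size at least $1/2$ whose sign is opposite to that of $j-i$. The class-$j$ nodes at the corresponding neighboring sites are at squared distance at most
$$(1+\sigma)^2-(1+\sigma)x+x^2\le1+3\sigma-x/2\le1 .$$
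Counting its own site, the node has at least four neighbors in each other class. The same calculation shows that any two neighboring sites are joined by an edge.

Keep an $\ell\times\ell$ rhombus of sites, where $\ell$ is maximal with $m\ell^2+16m\ell\le n$. Assign the remaining $O(\sqrt n)$ nodes to class 0. Distribute them over the boundary sites, at least $4m$ per site, placing them between $\lambda$ and $\lambda+(1/2,0)$. Now the boundary also meets the degree bound. Every edge inside a class has an added node as an endpoint, and each added node has at most five neighbors among the original nodes of class 0. ∎

Let $\mathcal A_q$ consist of $q$ repetitions of $V_0,\dots,V_{m-1}$ followed by $V$. Its length is $L=qm+1$, and each node lies in $q+1$ of its sets. For $\epsilon\le1/m$, Lemma 9 therefore applies with $\zeta=1/2$. The cyclic adversary is $m$-uniform, and
$$\phi(\mathcal A_q)\le1/q+O(n^{-1/2}). \tag{4}$$

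*Proof of Theorem 2.* Let $m=\min\{k,\lfloor1/\epsilon\rfloor\}$, which is at least 2. Use $G_n$ and $\mathcal A_q$ with $q=\lceil4/c\rceil$ and $\tau=\lfloor T/(2L^2)\rfloor$. For large $n$, (4) gives $\phi(\mathcal A_q)\le c/2$. So one of the other two terms in Lemma 9 is at least $c/4$, and
$$R\ge\min\Big\{\tfrac14e^{c\epsilon n/40},\ \frac{c\epsilon\tau}{20}\Big\}.$$
As $\tau=\Omega(T)$, the theorem follows. ∎

The exponential bound is tight on $G_n$. All but $O(\sqrt n)$ of its nodes have constant degree, so sending with fixed probability $1/2$ gives a constant ratio for every $T$. That protocol has recovery time $2^{O(n)}$.

The same networks defeat the original Jade even from its clean initial state.

**Theorem 5.** *Fix an integer $m\ge2$, and let $\epsilon=1/m$ and $T=n$. On $G_n$ there is an oblivious $(T,1-\epsilon)$-bounded adversary against which Jade, with any step size $n^{-1/5}\le\gamma\le1/4$, satisfies*
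$$\mathbb E[s([1,t])]=O\big(f([1,t])/\log n\big)\qquad\text{for all } n\le t\le n^{3/2}.$$

*Proof.* Use $\mathcal A_q$ with $q=\lceil\log n\rceil$ and $\tau=\lfloor n/(2L^2)\rfloor=\Theta(n/\log^2n)$.

A timeout at threshold $j$ comes at least $j$ rounds after the previous reset of the counter. Since $T_v$ starts at 1, it is $O(\sqrt t)$ up to round $t$. As in Lemma 2, a jammed node then times out once every $O(\sqrt t)$ rounds. After the first
$$R'=O(\sqrt t\log n/\gamma)=O(n^{0.95}\log n)$$
rounds of a block, every jammed node therefore has $p_v\le1/n$. So the jammed nodes make at most $nR'+\tau$ transmissions per block in expectation.

The interval $[1,t]$ contains at least one full period. Counting receptions as in Lemma 9 and using (4), the ratio is $O(1/q+n^{-1/2}+R'/\tau)=O(1/\log n)$. ∎

Here the minimum degree is at least $4/\epsilon-4\ge2/\epsilon$, and the expression in (1) is of order $n\log n$. The range of step sizes includes $\gamma=\Theta(1/\log n)$ with any constant. So Theorem 1(b) of [12] does not hold as stated. Its proof treats two non-jammed nodes in a common unit disk as having an open round, but they need not be adjacent.

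### 3.4 Random Deployments

The networks $G_n$ are carefully arranged. For uniformly random positions the critical constant is only slightly smaller, namely $d_0=2\pi/\sqrt3\approx3.63$. We use Thue's packing theorem in this form: as $a\to\infty$, a square of area $a$ contains at most $(2/\sqrt3+o(1))a$ points with pairwise distances above 1.

**Theorem 6.** *Fix $d,\xi>0$, and then fix a sufficiently small $\epsilon$. Place $n$ nodes independently and uniformly in a square of area $\pi\epsilon n/d$, so that the expected degree tends to $d/\epsilon$. With probability tending to 1,*
$$\big|\phi(G,\epsilon)-\max\{0,\,1-d_0/d\}\big|\le\xi .$$

*Proof.* By Thue's theorem, $|A\setminus\mathrm{op}(A)|\le(d_0/d+o(1))\epsilon n$ for every $A$. Since $\mathbb E|A|\ge\epsilon n$, this gives the lower bound on $\phi$.

For the upper bound, fix a large integer $j$. Tile the plane with $60^\circ$ rhombi of side $1/j$, and color them by their two coordinates modulo $j+2$. Distinct cells of one color are at distance at least $(j+2-\sqrt3)/j>1$. A cell inside the square holds $\nu=d/(d_0\epsilon j^2)$ nodes in expectation.

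Call a node *heavy* if its cell holds more than $K=(1+1/j)\nu$ nodes, and *light* otherwise. As $n\to\infty$, the fraction of heavy nodes converges in probability to $\mathbb P[1+\mathrm{Poisson}(\nu)>K]$. For small $\epsilon$ this is below $1/j$.

Let $\alpha=\min\{\epsilon,\ (1-2\epsilon)/((j+2)^2K)\}$, and draw $A$ as follows.

- With probability $1-2\epsilon$, choose a uniform color and at most one light node from each cell of that color. Each such node is chosen with conditional probability $\alpha(j+2)^2/(1-2\epsilon)\le1/K$. The resulting set is independent.
- With probability $\alpha$, take all heavy nodes.
- With probability $\epsilon-\alpha$, take $V$.
- Otherwise take the empty set.

Every node lies in $A$ with probability exactly $\epsilon$, so $\phi(G,\epsilon)\le1-(1-1/j)\,\alpha/\epsilon$. Finally, $\alpha/\epsilon$ tends to $\min\{1,d_0/d\}$ as $j\to\infty$ and $\epsilon\to0$. ∎

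## 4 Conclusion

For protocols that recover quickly, throughput under jamming in a UDG is determined by the open rounds, up to a constant factor and a vanishing additive term. For integer $1/\epsilon$, a degree bound guarantees a constant fraction of open rounds exactly when it exceeds $4/\epsilon-4$, and Jade's rules already suffice to use them.

Three questions remain. The first is to settle the undecided degrees when $1/\epsilon$ is not an integer. The second is to find the corresponding threshold in the SINR model, where [11] also assumes density $2/\epsilon$. The third is how much an incorruptible global clock helps, since it rules out the independent time offsets in Lemma 8.

## References

1. B. Awerbuch, A. Richa, C. Scheideler. A jamming-resistant MAC protocol for single-hop wireless networks. PODC 2008.
2. I. Banicescu, T. Chakraborty, S. Gilbert, M. Young. A survey on adversarial contention resolution. arXiv:2403.03876.
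3. M. A. Bender, T. Kopelowitz, W. Kuszmaul, S. Pettie. Contention resolution without collision detection. STOC 2020. arXiv:2004.08039.
4. H. Breu. *Algorithmic Aspects of Constrained Unit Disk Graphs.* PhD thesis, University of British Columbia, 1996.
5. Y.-J. Chang, W. Jin, S. Pettie. Simple contention resolution via multiplicative weight updates. SOSA 2019.
6. H. Chen, Y. Jiang, C. Zheng. Tight trade-off in contention resolution without collision detection. PODC 2021. arXiv:2102.09716.
7. L. Esperet, S. Julliot, A. de Mesmay. Distributed coloring and the local structure of unit-disk graphs. arXiv:2106.12322.
8. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.
9. M. Klonowski, D. Pająk. Electing a leader in wireless networks quickly despite jamming. SPAA 2015.
10. C. McDiarmid, T. Müller. On the chromatic number of random geometric graphs. arXiv:1101.6065.
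11. A. Ogierman, A. Richa, C. Scheideler, S. Schmid, J. Zhang. Competitive MAC under adversarial SINR. arXiv:1307.7231.
12. A. Richa, C. Scheideler, S. Schmid, J. Zhang. A jamming-resistant MAC protocol for multi-hop wireless networks. arXiv:1007.1189. Preliminary version in DISC 2010. Our comments refer to the arXiv text.
13. A. Richa, C. Scheideler, S. Schmid, J. Zhang. Competitive throughput in multi-hop wireless networks despite adaptive jamming. *Distributed Computing* 26(3):159–171, 2013.
14. A. Richa, C. Scheideler, S. Schmid, J. Zhang. Self-stabilizing leader election for single-hop wireless networks despite jamming. MobiHoc 2011.
15. Y. Zou, D. Yu, L. Wu, J. Yu, Y. Wu, Q.-S. Hua, F. C. M. Lau. Fast distributed backbone construction despite strong adversarial jamming. INFOCOM 2019.
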